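# ALMOST SURE INSTABILITY OF EXACT DISTRIBUTED LMS ALGORITHMS IN LARGE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The consensus-based distributed least-mean square (D-LMS) algorithm is known to converge almost surely on a fixed network when its step-size is small enough. We ask whether one step-size can serve networks of every size. We first study scalar regressors of unit modulus, interrupted at each sensor by independent bursts of geometric duration. If the bursts are strong enough, then however rare they are, D-LMS diverges exponentially with probability one on every sufficiently large network of polynomial growth. So do EXTRA, exact diffusion and gradient tracking. More generally, consider finite-memory linear algorithms that are polynomial in the consensus matrix, use the newest gradient, and are stable without bursts. We give a necessary and sufficient condition for such an algorithm to tolerate rare bursts uniformly in the network size, and every exact algorithm violates it. We then consider sub-Gaussian, geometrically mixing regressors that are independent across $J$ sensors. For a scalar parameter, the worst-case step-size limit of D-LMS on these networks is of exact order $1/\ln J$. That of diffusion LMS stays bounded away from zero.

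**Index Terms**— Distributed estimation, adaptive signal processing, almost sure stability, scalability

## 1. INTRODUCTION

In-network adaptive filters are meant for deployments too large for a fusion center, so their stability should survive the addition of sensors. Schizas, Mateos and Giannakis [1], [2] derived D-LMS from the alternating-direction method of multipliers. For uniformly mixing regressors and noise-free data, they obtained almost sure exponential convergence below some step-size $\mu_o$. Their averaging argument fixes the network and does not say how $\mu_o$ depends on it.

Later work covers the mean-square performance of D-LMS [3] and the stability ranges of primal-dual networks with temporally independent data [4]. For correlated regressors there are stability results for diffusion LMS [5], [6] and for normalized consensus filters [7]. D-LMS is also one of a family of *exact* methods, which remove the bias caused by differing local costs. Other members are EXTRA [8], exact diffusion and NIDS [9], [10], and gradient tracking [11]. For deterministic costs, exactness is compatible with network-independent step-sizes [10]. Loss of stability with network size is known for deterministic higher-order consensus [12], and heavy-tailed iterates are known for decentralized stochastic gradient descent [13].

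This paper shows that, under temporal dependence, exactness itself obstructs scalability. There are two main results, both for networks of polynomial growth.

* Proposition 1 characterizes the linear algorithms of Section 3 that tolerate sufficiently rare bursts in scalar regressors, uniformly in the network size. No exact algorithm does, although isolated LMS filters do.
* Propositions 3 and 4 treat a fixed class of sub-Gaussian mixing regressors. In the scalar case, the best $\mu_o$ valid for the whole class is $\Theta(1/\ln J)$. Diffusion LMS admits a step-size independent of $J$.

The mechanism is that an exact algorithm has a slowly decaying mode, which is fed by the heavy-tailed amplification during bursts. A singular effect of this kind was found by Derrida and Hilhorst [14] for weakly coupled positive $2\times2$ random matrices. Here the coupling is fixed, the dimension is unbounded, and the contributions of different sensors can cancel. We handle this with a fractional-power Lyapunov function whose drift does not depend on the dimension.

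## 2. PROBLEM STATEMENT

Sensor $j\in\{1,\dots,J\}$ has a regressor $\mathbf h_j(t)\in\mathbb R^p$ and observes $\mathbf h_j^T(t)\mathbf s_0$ without noise. Links are ideal. Let $\mathbf e(t)$ stack the local estimation errors, and put
$$\mathbf K(t):=\mathrm{bdiag}(\mathbf h_j(t)\mathbf h_j^T(t)),\qquad \gamma:=\limsup_{t\to\infty}t^{-1}\ln\|\mathbf e(t)\|.$$
An algorithm *converges* if $\gamma<0$ with probability one (w.p.1), and *diverges* if $\gamma>0$ w.p.1. Constants $d\ge1$, $C_0\ge3$ and $\bar a>0$ are fixed throughout.

**(a1)** The graph is connected, $J\ge2$, and every ball of $R\ge1$ hops contains at most $(C_0R)^d$ sensors. The consensus matrix $\mathbf A\in\mathbb R^{J\times J}$ is symmetric positive semidefinite, with null space $\mathrm{span}\{\mathbf 1\}$ and $\|\mathbf A\|\le\bar a$. It vanishes between sensors more than two hops apart.

The growth bound holds for deployments in $\mathbb R^d$ with bounded density and radio range. For D-LMS, $\mathbf A$ is the *bridge matrix* of [1], defined by
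$$\mathbf y^T\mathbf A\mathbf y=\sum_{b\in\mathcal B}\sum_{j\in\mathcal N_b}(y_j-\bar y_b)^2 .$$
Here $\bar y_b$ is the mean of $\mathbf y$ over the closed neighborhood $\mathcal N_b$ of bridge sensor $b$, and any two adjacent sensors lie in a common $\mathcal N_b$. Let $\lambda$ be the smallest nonzero eigenvalue of $\mathbf A$.

**Lemma 1:** *Under (a1), $\lambda\le J^{-1/(2d)}$ once $J\ge J_0(d,C_0,\bar a)$. For a bridge matrix, also $\lambda\ge 1/(2J^3)$.*

*Proof:* Let $\mathcal S_k$ be the ball of radius $2k$ about some sensor, and let $R=\lfloor (J/2)^{1/d}/(2C_0)\rfloor$. Then $|\mathcal S_R|\le J/2$, and some $k<R$ satisfies $|\mathcal S_{k+1}|\le J^{1/R}|\mathcal S_k|$. The indicator $\mathbf y$ of $\mathcal S_k$ obeys
$$\mathbf y^T\mathbf A\mathbf y=-\mathbf y^T\mathbf A(\mathbf 1-\mathbf y)\le\bar a(2C_0)^d\,|\mathcal S_{k+1}\setminus\mathcal S_k| .$$
Its component orthogonal to $\mathbf 1$ has squared norm at least $|\mathcal S_k|/2$. Hence $\lambda\le2\bar a(2C_0)^d(J^{1/R}-1)=O(J^{-1/d}\ln J)$.

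A unit vector $\mathbf y\perp\mathbf 1$ has two entries that differ by at least $J^{-1/2}$, so $|y_i-y_j|\ge J^{-3/2}$ on some edge. For a bridge matrix, $\mathbf y^T\mathbf A\mathbf y\ge(y_i-y_j)^2/2$. ∎

We use two regressor models. As in [1], $\phi_s$ denotes a sensor's uniform mixing coefficient at lag $s$.

**(a2)** The regressor processes are independent across sensors. Each is zero-mean and strictly stationary, with
$$E[\mathbf h_j\mathbf h_j^T]\succeq\mathbf I,\qquad E\,e^{\|\mathbf h_j\|^2/(4p)}\le2,\qquad\phi_s\le2^{-s}.$$

**(a3)** (Bursts.) Here $p=1$, $B\ge1$, $\pi,\rho\in(0,1)$, and
$$h_j(t)=\pm\sqrt{1+B\sigma_j(t)U_j(t)},\qquad \sigma_j(t)=\max\{\tau_j(t),\,\omega_j(t)\sigma_j(t-1)\}.\tag{1}$$
The signs are fair and $U_j(t)$ is uniform on $[1,2]$. The variables $\tau_j(t)$ and $\omega_j(t)$ are Bernoulli with means $\pi$ and $\rho$. All of these are independent, and each chain $\sigma_j$ is stationary.

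Thus a burst is triggered with probability $\pi$ and persists with probability $\rho$ per step. We have $\Pr(\sigma_j=1)\le\pi/(1-\rho)$. The chain forgets its past whenever $\omega_j=0$, so $\phi_s\le\rho^s$. Model (a3) therefore meets all the regressor assumptions of [1].

## 3. D-LMS AND OTHER LINEAR ALGORITHMS

With step-size $\mu$ and penalty $c>0$, the D-LMS error system [1, eq. (7)] is
$$\begin{aligned}\mathbf e(t+1)&=(\mathbf I-2\mu\mathbf K(t)-2\mu c\mathbf A)\mathbf e(t)-\mu\mathbf v(t),\\ \mathbf v(t+1)&=\mathbf v(t)+c\mathbf A\mathbf e(t),\end{aligned}\tag{2}$$
with $\mathbf v(0)$ in the range of $\mathbf A$. For $p>1$, read $\mathbf A$ as $\mathbf A\otimes\mathbf I_p$.

For $p=1$, a *linear algorithm* with memory $n$ is a recursion
$$\mathbf e(t)=\sum_{k=1}^n\big[P_k(\mathbf A)-Q_k(\mathbf A)\mathbf K(t-k)\big]\mathbf e(t-k),\qquad t\ge n.\tag{3}$$
The real polynomials $P_k,Q_k$ include the step-size and do not depend on the network. The start-up values $\mathbf e(t)$, $t<n$, are deterministic affine functions of the earlier gradients $\mathbf K(s)\mathbf e(s)$. Define
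$$D(z,a):=z^n-\sum_kP_k(a)z^{n-k},\qquad N(z,a):=\sum_kQ_k(a)z^{n-k},\qquad\chi:=D+N.$$
Eliminating $\mathbf v$ brings (2) to the form (3). The other methods below use the mixing matrix $\mathbf I-\mathbf A$.

| Algorithm | $D(z,a)$ | $N(z,a)$ |
|---|---|---|
| D-LMS | $(z-1)^2+\mu ca(2z-1)$ | $2\mu(z-1)$ |
| EXTRA | $(z-1)^2+\frac a2(2z-1)$ | $2\mu(z-1)$ |
| Exact diffusion, NIDS | $(z-1)^2+\frac a2(2z-1)$ | $2\mu(1-\frac a2)(z-1)$ |
| Gradient tracking | $(z-1+a)^2$ | $2\mu(z-1)$ |
| Diffusion LMS | $z-1+a$ | $2\mu(1-a)$ |
| Isolated LMS | $z-1$ | $2\mu$ |

Call an algorithm *exact* if $D(1,0)=0$ and $N(1,a)\equiv0$. The first condition says that a common estimate is retained in the absence of gradients. The second says that constant local gradients produce no steady disagreement. The first four algorithms in the table are exact. Every exact algorithm has $\chi(1,0)=0$.

Without bursts ($\mathbf K\equiv\mathbf I$), the mode belonging to an eigenvalue $a$ of $\mathbf A$ has characteristic polynomial $\chi(\cdot,a)$. Let $\varrho(a)$ be the largest modulus of its roots. The divergence results need two more assumptions.

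**(a4)** $D$ and $N$ have no nonconstant common factor, and $q_0:=\min_{[0,\bar a]}Q_1>0$.

**(a5)** In the run without bursts, each sensor has a nonzero error at infinitely many instants.

The condition $q_0>0$ makes a sensor's newest gradient enter its own next estimate. Assumption (a4) always holds for D-LMS, and it holds for every row of the table if $\bar a<1$. For D-LMS with $\mu<1/2$, (a5) holds if $\mathbf v(0)=\mathbf 0$ and all sensors start from the same wrong estimate. In that case $\mathbf e(t)=(1-2\mu)^t\mathbf e(0)$ without bursts.

## 4. STABILITY ANALYSIS UNDER RARE BURSTS

### 4.1. Amplification of a slow mode

Assume (a3), and let $\boldsymbol\psi$ be a unit eigenvector of $\mathbf A$ for $\lambda$. Let $\mathcal I_t:=\{j:\sigma_j(t)=1\}$ be the set of bursting sensors, and put
$$x_j(t):=B\psi_je_j(t),\qquad X(t):=\sum_{j=1}^J|x_j(t)|,\qquad \kappa(t):=\sum_{j\in\mathcal I_t}U_j(t)x_j(t).$$
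Let $\mathcal F_t$ be generated by $\sigma,\tau,\omega$ up to time $t$ and by $U$ before time $t$. Then $\mathbf e(t)$ and $\mathcal I_t$ are $\mathcal F_t$-measurable.

Write $q_k=Q_k(\lambda)$ and $c_k=P_k(\lambda)-q_k$. By (3), the projection $\xi(t):=\boldsymbol\psi^T\mathbf e(t)$ satisfies
$$\xi(t)=\sum_{k=1}^n[c_k\xi(t-k)-q_k\kappa(t-k)].\tag{4}$$

**Lemma 2:** *Let $\zeta$ be a root of $\chi(\cdot,\lambda)$ with $1/2\le|\zeta|\le2$ and $N(\zeta,\lambda)\ne0$. Put $C_*:=\max_k(|c_k|/B+2|q_k|)$ and*
$$r:=\min\Big\{\frac18,\ \frac{|N(\zeta,\lambda)|}{4^{2n+1}C_*}\Big\}.$$
*There is a fixed linear combination $M(t)$ of $\{\xi(s),\kappa(s):t-n\le s<t\}$ such that*
$$M(t+1)=\zeta M(t)-\kappa(t),\qquad t\ge n.\tag{5}$$
*Among any $n$ consecutive instants $t\ge n$, at least one has $X(t)\ge r|M(t)|$.*

*Proof:* Define
$$\hat M(t):=\sum_{s=0}^{n-1}\zeta^{-s}\sum_{k=s+1}^n[c_k\xi(t+s-k)-q_k\kappa(t+s-k)].$$
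By (4), the term $s=0$ equals $\xi(t)$. Since $\sum_kc_k\zeta^{-k}=1$, the terms of $\hat M(t+1)$ with $k=s+1$ add up to $\zeta\xi(t)-\zeta^{1-n}N(\zeta,\lambda)\kappa(t)$. The remaining terms add up to $\zeta(\hat M(t)-\xi(t))$. Hence $M:=\zeta^{n-1}\hat M/N(\zeta,\lambda)$ satisfies (5).

From $|\xi|\le X/B$ and $|\kappa|\le2X$ we obtain
$$4^{n+1}r|M(t)|\le\sum_{i=1}^nX(t-i).$$
Suppose that $X(s)<r|M(s)|$ for all $t-n\le s<t$. Then (5) gives $|M(s+1)|\ge|M(s)|/4$ at these instants. The right side above is therefore less than $r|M(t)|\sum_{i=1}^n4^i$, a contradiction. ∎

A single burst can shrink $|M|$ as well as enlarge it. The next inequality shows that the chance of continued amplification outweighs this loss, however many sensors are bursting.

**Lemma 3:** *Let $y_j\ge0$ be finitely many numbers with sum $Y\le1$ and maximum $y_*$. Let $W=\sum_j\omega_jy_j$, where the $\omega_j$ are independent Bernoulli variables with mean $\rho$. If $G\ge(100/\rho)^{1/\rho}$, then*
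$$E\ln\big(\max\{1-3Y,\ y_*/6\}+GW\big)\ge Y.$$

*Proof:* We have $0\le W\le Y$ and $EW=\rho Y$. If $Y\le1/6$, concavity bounds the left side below by
$$\ln(1-3Y)+E\ln(1+GW)\ge-6Y+6\rho Y\ln(1+G/6)\ge Y.$$

Now let $Y>1/6$. With $W_j:=W-\omega_jy_j$, and summing over $y_j>0$,
$$1\ge\Pr(W>0)=\sum_j\rho y_j\,E\frac1{y_j+W_j}\ge\rho Y\,E\frac1{y_*+W}.$$
Jensen's inequality then gives $E\ln(y_*+W)\ge\ln(\rho Y)$. Since $y_*+W\le2Y$,
$$y_*/6+GW\ge\tfrac16(y_*+W)(1+2GW/Y).$$
The expected logarithm is thus at least $\ln(\rho/36)+\rho\ln(1+2G)\ge\ln(100/36)>1$. ∎

**Lemma 4:** *Assume (a3)–(a5) and the hypotheses of Lemma 2. Let $\theta\in(0,1)$ and $Bq_0\ge6(100/\rho)^{1/(\rho\theta)}$, and put $\varepsilon:=\ln^+(1/|\zeta|)$. If*
$$\gamma_0:=\frac{\pi r^\theta}{3n\theta}-\varepsilon>0,$$
*then $\gamma\ge\gamma_0$ w.p.1.*

*Proof:* We use the Lyapunov function
$$S(t):=|\zeta M(t)|^\theta+\sum_{j\in\mathcal I_t}|x_j(t)|^\theta.$$
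Let $S^-(t)$ be the same expression with the sum restricted to continuing bursts, $\{j\in\mathcal I_{t-1}:\omega_j(t)=1\}$. Let $S^+(t)$ have the sum over all sensors. Then $S^-\le S\le S^+$. Put $Y(t):=1-|\zeta M(t)|^\theta/S(t)$.

**[S1] Eventually $M(t)\ne0$.** Fix $j$ with $\psi_j\ne0$. Given the burst pattern, $e_j(t)$ is a polynomial in the earlier $U$'s, and its constant term is the burst-free error. It is therefore nonzero w.p.1 at each instant supplied by (a5). W.p.1, sensor $j$ is triggered at one such instant $t\ge n$.

At that instant $M(t+1)$ has an atomless conditional law, so it is nonzero w.p.1. Each later value of $M$ is either $\zeta$ times the previous one or conditionally atomless. Thus $M$ remains nonzero.

**[S2] Continuing bursts.** Condition on $\mathcal F_t$, with $M(t)\ne0$, and on all $\omega_j(t+1)$. Write $\Gamma[V]:=\exp E\ln V$, where the expectation is over the $U_j(t)$. This geometric mean is superadditive, because
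$$\frac{\Gamma[V_i]}{\Gamma[\sum_kV_k]}\le E\frac{V_i}{\sum_kV_k}$$
and the right sides sum to one. Moreover $\int_1^2\ln|u-u_0|\,du\ge-\ln(2e)$ for all $u_0\in\mathbb C$. Hence, whenever $\alpha$ does not involve $U_j(t)$ and $\beta$ is fixed by the conditioning,
$$\Gamma[\,|\alpha+\beta U_j(t)|\,]\ge|\beta|/6.\tag{6}$$

For $j\in\mathcal I_t$, set $y_j=|x_j(t)|^\theta/S(t)$. These numbers sum to $Y(t)$. By (3), $x_j(t+1)$ is affine in $U_j(t)$ with coefficient $-B[Q_1(\mathbf A)]_{jj}x_j(t)$, and $[Q_1(\mathbf A)]_{jj}\ge q_0$. So (6) gives
$$\Gamma[|x_j(t+1)|^\theta]\ge Gy_jS(t),\qquad G:=(Bq_0/6)^\theta.$$
Next apply to (5) the subadditivity of $|\cdot|^\theta$, and separately (6). This gives
$$\Gamma[|M(t+1)|^\theta]\ge S(t)\max\{1-3Y(t),\ y_*/6\}.$$
Add these bounds by superadditivity, and average over $\omega(t+1)$ with Lemma 3. The result is
$$E[\ln S^-(t+1)\mid\mathcal F_t]\ge\ln S(t)+Y(t)-\theta\varepsilon.\tag{7}$$

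**[S3] New bursts.** The triggers at time $t$ are independent of $S^\pm(t)$. Averaged over these triggers, $S(t)\in[S^-,S^+]$ has mean $(1-\pi)S^-+\pi S^+$. By concavity,
$$E_\tau\ln S\ge\ln S^-+\pi\ln\frac{S^+}{S^-}\ge\ln S^-+\pi\frac{S^+-S^-}{S^+}.$$
Also $Y\ge(S^--|\zeta M|^\theta)/S^+$. With $Z(t):=\sum_{j=1}^J|x_j(t)|^\theta$, it follows that
$$Y+\pi\frac{S^+-S^-}{S^+}\ge\pi\frac Z{S^+}.$$
Combine these bounds with (7) and sum over time. On $\{M(t_0)\neq0\}$,
$$E\Big[\ln\frac{S(T)}{S(t_0)}\,\Big|\,\mathcal F_{t_0}\Big]\ge\pi\sum_{t_0<t<T}E\Big[\frac{Z(t)}{S^+(t)}\,\Big|\,\mathcal F_{t_0}\Big]-(T-t_0)\theta\varepsilon.$$
Since $Z\ge X^\theta$, Lemma 2 shows that $Z/S^+\ge r^\theta/3$ at least once in every $n$ instants. Consequently
$$\liminf_{T\to\infty}T^{-1}E[\ln S(T)\mid\mathcal F_{t_0}]\ge\theta\gamma_0 .$$

**[S4] From the mean to probability one.** For a constant $C$, we have $S(T)\le C\max_{T-n\le s\le T}\|\mathbf e(s)\|^\theta$. The regressors are bounded, so $T^{-1}\ln^+S(T)$ and $\gamma^+:=\max\{\gamma,0\}$ are bounded. The reverse Fatou lemma gives $E[\gamma^+\mid\mathcal F_{t_0}]\ge\gamma_0$ on $\{M(t_0)\ne0\}$. Let $t_0\to\infty$. By [S1] and Lévy's upward theorem, $\gamma^+\ge\gamma_0$ w.p.1. ∎

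### 4.2. Counting bursts along trajectories

For the opposite direction, we show that a disturbance moving at bounded speed meets few bursts. The argument is of the type used for greedy lattice animals [15].

Fix a speed $\ell\ge1$ and a block length $T$, and put $V:=(C_0\ell T)^d$. Let $j_0,\dots,j_{m-1}$ be sensors whose successive distances are at most $\ell T$. Their *tube* is the space-time set
$$\bigcup_{i<m}\mathrm{Ball}(j_i,\ell T)\times[iT,(i+1)T).$$

**Lemma 5:** *Assume (a1). Let $\sigma_j(t)\in\{0,1\}$ be stationary and independent across sensors, with $\Pr(\sigma_j=1)\le\eta$ and $\phi_s\le\rho^s$. Let $W_m$ be the largest number of ones in a tube of $m$ blocks. Then w.p.1,*
$$\limsup_{m\to\infty}\frac{W_m}{mT}\le\frac{\ln V+\eta TV}{bT},\qquad b:=\ln\frac{3-\rho}2.\tag{8}$$

*Proof:* Let $z=e^b-1=(1-\rho)/2$. For one sensor and a finite set $\mathcal T$ of instants,
$$E\,e^{b\sum_{t\in\mathcal T}\sigma_j(t)}\le1+\sum_{k\ge1}\ \sum_{t_1<\dots<t_k\in\mathcal T}z^k\eta\prod_{i=2}^k(\eta+\rho^{t_i-t_{i-1}}).$$
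Expand the products. Each term is determined by the instants that carry a factor $\eta$ and by the string of gaps following each of them. The possible strings after one such instant have total weight at most $\sum_{k\ge0}(z\rho/(1-\rho))^k\le2$. The expectation is thus at most $(1+2z\eta)^{|\mathcal T|}\le e^{\eta|\mathcal T|}$.

There are at most $JV^m$ tubes, each with at most $mTV$ points. By independence, $Ee^{bW_m}\le JV^me^{\eta mTV}$. Markov's inequality and the Borel–Cantelli lemma give (8). ∎

### 4.3. The criterion

An algorithm *tolerates rare bursts* if for every $B$ and $\rho$ there is a $\pi_0>0$ with the following property. Under (a3) with $\pi\le\pi_0$, the algorithm converges from every initialization on every network satisfying (a1).

**Proposition 1:** *Consider a linear algorithm (3) under (a1) and (a3).*

*(i) Suppose that (a4) holds and that $\chi(\cdot,0)$ has a root on the unit circle, as it does for every exact algorithm. There exist $c_0>0$, depending only on the algorithm, and $B_0$, depending only on the algorithm, $\bar a$ and $\rho$, such that the algorithm diverges whenever (a5) holds and*
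$$B\ge B_0,\qquad\lambda\le c_0\pi^{2n}.$$
*In particular, for each $B\ge B_0$ and each $\pi>0$, it diverges under (a5) on every sufficiently large network.*

*(ii) If $\varrho(a)<1$ for all $a\in[0,\bar a]$, the algorithm tolerates rare bursts.*

*Consequently, an algorithm that satisfies (a4) and has $\varrho<1$ on $(0,\bar a]$ tolerates rare bursts if and only if $\varrho(0)<1$.*

*Proof:* (i) Let $\chi(z_0,0)=0$ with $|z_0|=1$. Then $|\chi(z_0,\lambda)|=O(\lambda)$. Since $\chi$ is monic of degree $n$ in $z$, some root $\zeta$ of $\chi(\cdot,\lambda)$ satisfies $|\zeta-z_0|=O(\lambda^{1/n})$. Hence $\varepsilon\le C\lambda^{1/n}$ for small $\lambda$.

By (a4), $\chi$ and $N$ are coprime. Their resultant $\prod_iN(\zeta_i(a),a)$, taken over the roots of $\chi(\cdot,a)$, is therefore a nonzero polynomial in $a$. Each factor is bounded near $a=0$. So there are an integer $k\ge1$ and $c'>0$ such that $r\ge c'\lambda^k$ for all small $\lambda$ and all $B\ge1$.

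Apply Lemma 4 with $\theta=1/(2nk)$, which fixes $B_0$. We obtain
$$\gamma_0\ge c''\pi\lambda^{1/(2n)}-C\lambda^{1/n}.$$
This is positive for $\lambda\le c_0\pi^{2n}$ if $c_0$ is small enough. Lemma 1 gives the assertion about large networks.

(ii) Let $\mathbf b(t):=(\mathbf K(t)-\mathbf I)\mathbf e(t)$. Stack $\mathbf e(t),\dots,\mathbf e(t-n+1)$ and $\mathbf b(t-1),\dots,\mathbf b(t-n+1)$ into $\mathbf z(t)$. After shifting the time origin past the start-up, (3) reads
$$\mathbf z(t+1)=(F(\mathbf A)+\mathbf E(t))\mathbf z(t).$$
The matrix $\mathbf E(t)$ reads only the errors of bursting sensors, and its norm is bounded in terms of $B$, $\bar a$ and the algorithm. Each step enlarges supports by at most a fixed number $\ell$ of hops.

The nonzero eigenvalues of the matrix polynomial $F(a)$ are roots of $\chi(\cdot,a)$. By compactness of $[0,\bar a]$, there are network-independent $C_1\ge1$ and $\gamma_1>0$ with $\|F(\mathbf A)^t\|\le C_1e^{-\gamma_1t}$.

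Start a block of length $T$ from a state supported at sensor $j$. Only bursts in $\mathrm{Ball}(j,\ell T)$ affect it. If they occupy $w$ instants, they split the block into at most $w+1$ burst-free stretches. The gain over the block is then at most $C_1C_2^we^{-\gamma_1T}$, with $C_2\geq1$ independent of the network.

Decomposing the state by sensor at every block boundary gives
$$\|\mathbf z(mT)\|\le J\,(C_1Ve^{-\gamma_1T})^m\,C_2^{W_m}\|\mathbf z(0)\|.$$
By Lemma 5 with $\eta=\pi/(1-\rho)$,
$$\gamma\le-\gamma_1+\frac{\ln(C_1V)}T+\frac{\ln V+\eta TV}{bT}\ln C_2 .$$
Choose $T$ large and then $\pi_0$ small, so that the right side is at most $-\gamma_1/2$. Neither choice involves $J$.

Finally, if $\varrho<1$ on $(0,\bar a]$, then $\varrho(0)\le1$ by continuity. Parts (i) and (ii) cover the two possible cases. ∎

The burst strength $B_0$ in (i) does not depend on $\pi$. Making such bursts rarer only postpones divergence to larger networks. For D-LMS all the constants can be made explicit.

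**Proposition 2:** *Under (a1), (a3) and (a5), D-LMS diverges if*
$$0<\mu<\tfrac12,\qquad\mu B\ge3(100/\rho)^{2/\rho},\qquad c\lambda\le\min\{\mu,\,10^{-6}\pi^2\}.$$

*Proof:* We have $\chi(1-u,\lambda)=u^2-\delta u+s$, where $\delta=2\mu(1+c\lambda)$ and $s=\mu c\lambda\le\delta^2/4$. The smaller root $u$ lies in $[s/\delta,\,2s/\delta]\subset[c\lambda/4,\,c\lambda]$. Take $\zeta=1-u$. Then $\varepsilon\le2c\lambda$ and $|N(\zeta,\lambda)|\ge\mu c\lambda/2$.

Also $|c_k|\le2$ and $|q_k|=2\mu$, so $C_*\le8\mu$ and $r\ge2^{-14}c\lambda$. Lemma 4 with $\theta=1/2$ gives $\gamma_0\ge\pi\sqrt{c\lambda}/384-2c\lambda>0$. ∎

## 5. STEP-SIZE VERSUS NETWORK SIZE

We now turn to the class (a2). Fix $c$ and a network with a bridge matrix. Let $\mu_o$ be the largest number such that D-LMS converges for every $\mu\in(0,\mu_o)$, every initialization in (2), and all regressors satisfying (a2).

We use Ibragimov's inequality [16]. If $V$ and $V'$ are square-integrable functions of the past and the future of a process, at lag $s$, then $|\mathrm{Cov}(V,V')|\le2\phi_s^{1/2}\|V\|_2\|V'\|_2$. Together with independence across sensors, it shows that for any deterministic sequence of sensors $j_t$,
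$$E\Big\|\frac1T\sum_{t=1}^T\big(\mathbf h_{j_t}(t)\mathbf h_{j_t}^T(t)-E[\mathbf h_{j_t}\mathbf h_{j_t}^T]\big)\Big\|_F^2\le\frac{C_p}T,\tag{9}$$
where $C_p$ depends only on $p$.

**Proposition 3:** *Assume (a1) with a bridge matrix. For every $p$, we have $\mu_o\ge\underline c/\ln J$, where $\underline c>0$ depends only on $p,c,\bar a$. For $p=1$ and $J\ge J_1(d,C_0,\bar a,c)$,*
$$\frac{\underline c}{\ln J}\le\mu_o\le\frac{\overline c\,d}{\ln J},$$
*where $\overline c$ is an absolute constant.*

*Proof: Upper bound.* Use (a3) with $\rho=1/2$, $B=\frac12\ln(1/\lambda)$ and $\pi=\lambda^{1/4}/4$. Then
$$Ee^{h_j^2/4}\le e^{1/4}(1+2\pi e^{B/2})=\tfrac32e^{1/4}<2,$$
so (a2) holds. Here $\pi^2=\sqrt\lambda/16$. For small $\lambda$, Proposition 2 therefore gives divergence from a common wrong estimate for all $\mu\in[3\cdot200^4/B,\,1/2)$. By Lemma 1, $B\ge(\ln J)/(4d)$.

*Lower bound.* We use a primal-dual energy of the kind found in deterministic analyses such as [17]. Let $\mathbf L=\mu c\mathbf A$, and assume $\mu c\bar a\le1/4$. Write $\mu\mathbf v(t+1)=\mathbf L^{1/2}\mathbf u(t)$ with $\mathbf u(t)$ in the range of $\mathbf L$, and put $\mathbf F=2\mu\mathbf K(t)+\mathbf L$. With primes denoting time $t+1$, (2) becomes
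$$\mathbf e'=(\mathbf I-\mathbf F)\mathbf e-\mathbf L^{1/2}\mathbf u,\qquad\mathbf u'=\mathbf u+\mathbf L^{1/2}\mathbf e'.$$
For $\mathcal E:=\mathbf e^T(\mathbf I-\mathbf L)\mathbf e+\|\mathbf u\|^2$, expanding the squares gives
$$\mathcal E'=\|(\mathbf I-\mathbf F)\mathbf e\|^2+\|\mathbf u\|^2-\mathbf u^T\mathbf L\mathbf u.\tag{10}$$

Let $H(t)=\max_j\|\mathbf h_j(t)\|^2$, and call $t$ *calm* if $8\mu H(t)\le1$. At a calm instant $\mathbf 0\preceq\mathbf F\preceq\mathbf I/2$, so
$$\mathcal E-\mathcal E'\ge2\mu\,\mathbf e^T\mathbf K\mathbf e+\|\mathbf F\mathbf e\|^2+\mathbf u^T\mathbf L\mathbf u.\tag{11}$$
In particular, $\|\mathbf e'-\mathbf e\|^2\le2(\mathcal E-\mathcal E')$.

At any other instant, (10) gives $\mathcal E'\le\frac43(1+2\mu H)^2\mathcal E\le e^{8\mu H}\mathcal E$. By the tail bound in (a2),
$$E[8\mu H\,;\ 8\mu H>1]\le128p\mu Je^{-1/(64p\mu)}.\tag{12}$$

Split time into blocks of length $T=\lceil16C_pJ\rceil$. Call a block *good* if all its instants are calm and $\sum_t\mathbf K(t)\succeq(T/2)\mathbf I$. By (9) and union bounds, a block is good with probability at least $1/2$, provided that
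$$2TJe^{-1/(32p\mu)}\le1/4.\tag{13}$$

Let $\Delta$ be the energy lost in a good block starting at $t_0$. Throughout the block, $\|\mathbf e(t)-\mathbf e(t_0)\|^2\le2T\Delta$. Hence (11) gives
$$\mu T\|\mathbf e(t_0)\|^2\le\sum_t2\mu\,\mathbf e^T(t_0)\mathbf K(t)\mathbf e(t_0)\le(2+T^2)\Delta,\qquad\mu c\lambda\|\mathbf u(t_0)\|^2\le\Delta .$$
Thus $\Delta\ge\mu\,\mathcal E(t_0)/(3T+(c\lambda)^{-1})$.

The joint regressor process is stationary and mixing. The ergodic theorem and (12) therefore give, w.p.1,
$$2\gamma\le-\frac{\mu}{2T(3T+(c\lambda)^{-1})}+128p\mu Je^{-1/(64p\mu)}.$$
Now $T=O(J)$, and $1/\lambda\le2J^3$ by Lemma 1. For small enough $\underline c$, every $\mu\le\underline c/\ln J$ satisfies (13) and makes the right side negative. ∎

The same class places no such restriction on diffusion LMS [5]. Its errors obey
$$\mathbf e(t+1)=(\mathbf W\otimes\mathbf I_p)(\mathbf I-2\mu\mathbf K(t))\mathbf e(t),\tag{14}$$
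where $\mathbf W$ is nonnegative, row-stochastic, and supported on closed neighborhoods.

**Proposition 4:** *There is a $\mu_*>0$, depending only on $p,d,C_0$, such that under (a1)–(a2) diffusion LMS converges for every $\mu\in(0,\mu_*)$.*

*Proof:* Iterating (14) expresses each $\mathbf e_j(t)$ as a convex combination over paths $(j_s)$ that move at most one hop per step. The weights are deterministic. Each path contributes the ordered product of the matrices $\mathbf I-2\mu\mathbf h_{j_s}(s)\mathbf h_{j_s}^T(s)$, applied to an initial error. Each factor has norm at most $\max\{1,2\mu\|\mathbf h_{j_s}(s)\|^2\}$.

Divide time into periods, each consisting of a gap of length $T_1$ followed by a window of length $T_0$. Take $T_0=\lceil16C_p\rceil$ and $T_02^{-T_1}\le1/4$. Call a window *good* for a path if the centered average in (9) has Frobenius norm at most $1/2$.

In a good window, $\sum\mathbf h\mathbf h^T\succeq(T_0/2)\mathbf I$ and $\sum\|\mathbf h\|^2\le4pT_0$. For $\mu\le1/(128p^2T_0)$, expanding the product over the window bounds its norm by
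$$1-\mu T_0+(8\mu pT_0)^2\le e^{-\mu T_0/2}.$$

By (9), a window is good with probability at least $3/4$. It involves at most $T_0$ independent sensors. Given all earlier periods, the probability is thus still at least $3/4-T_02^{-T_1}\ge1/2$. The number $g_m$ of good windows in $m$ periods therefore satisfies, for each fixed path,
$$Ee^{-\mu T_0g_m/2}\le\big((1+e^{-\mu T_0/2})/2\big)^m\le e^{-\mu T_0m/8}.$$
Average over the paths and apply the Borel–Cantelli lemma. W.p.1,
$$\gamma\le-\frac{\mu T_0}{8(T_0+T_1)}+\limsup_{t\to\infty}\ \max_{(j_s)}\frac1t\sum_{s<t}\ln^+\!\big(2\mu\|\mathbf h_{j_s}(s)\|^2\big).\tag{15}$$

To bound the last term, use $\ln^+y\le\sum_{k\ge0}\mathbf 1\{y>e^k\}$. The indicators at level $k$ satisfy the hypotheses of Lemma 5 with $\rho=1/2$ and $\eta_k=2\exp(-e^k/(8p\mu))$. Take $\ell=1$ and $T=\lceil\eta_k^{-1/(d+1)}\rceil$ in (8). Level $k$ then contributes at most $C\eta_k^{1/(d+2)}$, where $C=C(d,C_0)$.

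The levels above $k_0$ together contribute at most $J\sum_{k>k_0}\eta_k$. This follows by summing over all sensors and applying the ergodic theorem, and the bound vanishes as $k_0\to\infty$. The last term of (15) is thus at most $C\sum_k\eta_k^{1/(d+2)}$. This is $o(\mu)$ as $\mu\to0$ and does not depend on $J$. ∎

## 6. CONCLUSIONS

The almost sure stability guarantee of D-LMS cannot be made uniform in the network size using sub-Gaussian tail bounds and geometric mixing bounds alone. Under bursty scalar regressors, every exact linear algorithm satisfying (a4) fails on large networks of polynomial growth. The cause is the zero $N(1,a)=0$, which is also what removes the steady-state bias. Diffusion LMS does not have this zero, and it remains stable on the same networks.

The divergence results have limits. They concern the scalar model (a3), and their constants are very large and were not optimized. The worst-case law in Proposition 3 also depends on the network. We have not determined whether a single light-tailed law, independent across sensors, can defeat every fixed step-size as $J\to\infty$. The sharp value of $B_0$ and the behavior on expander graphs also remain open.
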